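# Matrix Sensing with an Arbitrary Loss: The Exact Limit of Robustness for a Benign Optimization Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much robustness a change of loss can provide in non-convex matrix sensing before the optimization landscape stops being benign. For Gaussian measurements with a fraction $\varepsilon$ of adversarial outliers, the limit is

$$\varepsilon_*=\mathbb P\big(|N(0,1)|>\sqrt{2\ln 2}\big)\approx 0.239 .$$

Above $\varepsilon_*$, every regular loss of the residual vector admits an instance with a local minimizer whose relative error is nearly one, enclosed by a barrier of constant height. Regularity asks only for uniform continuity and a preference for small residuals over widely scattered ones. The loss may be non-convex, non-smooth, or built from an estimate of the residual density. More measurements and a larger search rank do not help.

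Below $\varepsilon_*$, an explicit loss with search rank $O(r)$ and $O(nr)$ measurements recovers the ground truth at every local minimizer. It amplifies dense noise by a factor of order $1/(\varepsilon_*-\varepsilon)$, and no regular loss improves this order. The constant $0.239$, known as the breakdown point of $\ell_1$ regression, is therefore a limit on loss design in general.

## 1 Introduction

In noisy matrix sensing, a positive semidefinite matrix $M^*\in\mathbb R^{n\times n}$ of rank at most $r$ must be recovered from $y=\mathcal A(M^*)+w\in\mathbb R^m$. Here $\mathcal A$ is a known linear map and $w$ is unknown noise. The Burer–Monteiro (BM) approach (Burer and Monteiro, 2003) chooses a loss $L:\mathbb R^m\to\mathbb R$ and a search rank $k\ge r$, and applies local search to

$$\min_{X\in\mathbb R^{n\times k}} f(X)=L\big(y-\mathcal A(XX^\top)\big).\tag{1}$$

For the mean squared error (MSE), a small restricted isometry (RIP) constant excludes spurious local minima (Bhojanapalli et al., 2016). A larger search rank relaxes this requirement (Zhang, 2021). A single outlier, however, can move the minimizer arbitrarily far.

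Song and Ma (2025) asked how the choice of loss governs both robustness and landscape. They studied the kernel loss of Wang et al. (2023),

$$\hat g_h(u)=-\frac1m\sum_{i}\log\Big(\frac1m\sum_j e^{-(u_i-u_j)^2/h^2}\Big),\tag{2}$$

which adapts to the distribution of the residuals, and its convex combination with the MSE. Their proposal suggests optimizing over all losses, including those that couple the residuals: *how many outliers can a loss withstand while all its local minimizers remain accurate?*

For global minimizers, non-convexity is known to help. With Gaussian measurements, $\ell_1$ regression tolerates adversarial outliers up to the fraction $\varepsilon_*$ and no further (Dwork et al., 2007; Karmalkar and Price, 2019). The same constant appears in low-rank recovery (Xu et al., 2022). The threshold of $\ell_p$ regression rises to $1/2$ as $p\downarrow0$ (Wang et al., 2010).

Less is known about local minimizers. Guarantees for the factored $\ell_1$ loss are local (Li et al., 2020), or concern particular trajectories under randomly placed outliers (Ma and Fattahi, 2023). Other landscape results treat specific families, such as high-order losses (Ma et al., 2024) or Tukey's loss under independent noise (Montanari and Saeed, 2026). Yalcin et al. (2021) obtain spurious minima for a class of smooth losses, on specially designed completion instances. Diakonikolas et al. (2026) prove statistical-query and low-degree barriers on the estimation rate under response contamination. These works do not determine what the best loss can do.

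This paper establishes three results.

(1) For $\varepsilon>\varepsilon_*$, no regular loss has a benign landscape (Theorem 3.1). The statement is non-asymptotic and uses no hardness conjecture.

(2) For every $\varepsilon<\varepsilon_*$, an explicit regular loss has a globally benign landscape with $O(nr)$ measurements (Theorem 4.1).

(3) Lower bounds for all regular losses persist below $\varepsilon_*$ (Corollary 5.1). The fixed-bandwidth kernel loss and the combined loss tolerate no positive fraction of adversarial outliers (Proposition 6.1).

## 2 Preliminaries

### 2.1 The Sensing Model

Throughout, $\mathcal A(M)_i=\langle A_i,M\rangle$, where the $A_i$ are independent standard Gaussian elements of the space of symmetric matrices. Thus $\langle A_i,V\rangle\sim N(0,\|V\|_F^2)$ for symmetric $V$. The rank-$2k$ RIP constant of $m^{-1/2}\mathcal A$ tends to zero as $m/(nk)\to\infty$ (Candès and Plan, 2011). The positions and values of outliers may depend on $\mathcal A$.

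We write $|u|_m=(m^{-1}\sum_i u_i^2)^{1/2}$, and $\|u\|_0$ for the number of nonzero entries. The variable $Z$ is standard normal with density $\varphi$. Dilation is denoted by $D_tp(x)=p(x/t)/t$, and $\varphi_t=D_t\varphi$.

Define $\tau_\varepsilon$ by $\mathbb P(|Z|>\tau_\varepsilon)=\varepsilon$, and put

$$\mu(\varepsilon)=\mathbb E|Z|-2\,\mathbb E\big[|Z|\mathbf 1\{|Z|>\tau_\varepsilon\}\big]=2\varphi(0)-4\varphi(\tau_\varepsilon).$$

Then $\mu(\varepsilon_*)=0$ and $\mu'(\varepsilon)=-2\tau_\varepsilon$. By convexity,

$$2(\varepsilon_*-\varepsilon)\le\mu(\varepsilon)\le4(\varepsilon_*-\varepsilon)\qquad(0<\varepsilon<\varepsilon_*).$$

### 2.2 The Class of Losses

Call $u\in\mathbb R^m$ **$(b,\theta)$-spread** if every closed interval of length $b$ contains at most $\theta m$ of its entries.

**Assumption 2.1.** The loss $L$ is continuous and does not depend on the data $(\mathcal A,y)$. For some $0<a\le b$ and $\theta\in(0,1)$,

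$$L(u)\le0\ \text{ if }|u|_m\le a,\qquad L(u)\ge1\ \text{ if $u$ is $(b,\theta)$-spread.}$$

The levels $0$ and $1$ are a normalization, since a continuous strictly increasing transformation of $L$ preserves local minimizers. Define the clipped loss and its modulus of continuity by

$$\ell=\min\{\max\{L,0\},1\},\qquad \omega(\delta)=\sup\{|\ell(u)-\ell(u')|:|u-u'|_m\le\delta\}.$$

A loss, given for every $m$, is **regular** if the following holds for each $a>0$. After such a transformation, it satisfies Assumption 2.1 with $b,\theta$ independent of $m$, and $\omega(\delta)\to0$ as $\delta\to0$ uniformly in $m$.

**Lemma 2.2 (Examples).** *The following losses are regular.*

**(A)** *Every loss $m^{-1}\sum_i\chi(|u_i|)$ with $\chi$ continuous and strictly increasing, $\chi(0)=0$, and $x\mapsto\chi(\sqrt x)$ concave. This includes the MSE, the $\ell_p$ losses for $0<p\le2$, and the Huber, Cauchy and Welsch losses.*

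**(B)** *The kernel loss $\hat g_h$ and the combined loss $\lambda|u|_m^2+(1-\lambda)\hat g_h(u)$, for $h>0$ and $\lambda\in[0,1]$.*

**(C)** *The trimmed loss $S$ and the loss $L_\eta$ defined in (4), for $0<\eta\le1$.*

Appendix A verifies these examples.

### 2.3 A Lemma on Noise

Let $\pi$ be a symmetric probability law. It represents dense noise measured in units of $\|M^*\|_F$.

**Definition 2.3.** The pair $(\varepsilon,\pi)$ is **maskable** if, for some $\tau>\tau_\varepsilon$,

$$\big\|(x\varphi\mathbf 1_{[-\tau,\tau]})*\pi\big\|_{L^1}<2\varphi(\tau).\tag{3}$$

Without dense noise we have $\pi=\delta_0$, and (3) reads $\varphi(0)<2\varphi(\tau)$. Hence **$(\varepsilon,\delta_0)$ is maskable exactly when $\varepsilon>\varepsilon_*$.**

**Lemma 2.4 (Dilation chain).** *Let $(\varepsilon,\pi)$ be maskable, $B\ge1$ and $\rho\in(0,1)$. Let $W\sim\pi$ be independent of $Z$. There exist $\alpha\in(0,\rho)$, scales $0<t_0<\dots<t_J\le T$ with $t_0\le1/10$, and random variables $Y_0,\dots,Y_J$ coupled with $(Z,W)$, whose densities $p_j$ satisfy the following.*

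*(a) $\mathbb P\big(Y_j\ne t_j(Z+W)\big)<\varepsilon$.*

*(b) For $j<J$, the density of $Y_j-\alpha t_jZ$ is exactly $p_{j+1}*\varphi_{\alpha t_j}$.*

*(c) $\mathbb EY_0^2\le1/4$ and $\sup p_J\le1/B$.*

*(d) Each $p_j/\varphi_T$ is bounded above and below by positive constants.*

*If $\pi=\delta_0$, one can take $t_0=1/10$ and $\mathbb EY_j^2\le7t_j^2$.*

The construction is in Appendix B. By (a), $Y_j$ is a corrupted measurement of a signal of size $t_j$. By (b), a step toward that signal gives the same residual law as an uninformative step taken from $Y_{j+1}$. By (c), the chain runs from concentrated data to scattered data, so the loss must rise along some link.

Hiding a direction by matching conditional moments is a familiar device in computational lower bounds (Diakonikolas et al., 2017; Damian et al., 2024). The new element here is the exact identity (b) between whole laws, which lets us compare values of a loss without knowing its form.

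## 3 Main Result

**Theorem 3.1 (Every loss has an inaccurate local minimizer).** *Let $(\varepsilon,\pi)$ be maskable; in particular, one may take $\pi=\delta_0$ and any $\varepsilon>\varepsilon_*$. Let $\rho\in(0,1)$, and let $L$ satisfy Assumption 2.1. There are an absolute constant $C_0$, and constants $c,C>0$ depending only on $(\varepsilon,\pi,\rho,b/a,\theta)$, with the following property.*

*Suppose that $1\le r\le k$, that $m\ge C_0\theta^{-2}nk$, and that $\omega(\delta a)\le c$ for some $\delta\in(0,1)$. For every $Q\succeq0$ of rank $r$ with $\|Q\|_F=1$, there are a scale $t\in[ca,Ca]$ and a random outlier vector $o$ such that the instance*

$$M^*=tQ,\qquad w=t\,(W_1,\dots,W_m)+o,$$

*with $W_i\sim\pi$ i.i.d. and independent of $\mathcal A$, satisfies (A)–(C) with probability at least*

$$1-Ce^{-c\delta^2m}-\frac{C\sqrt{kr}}{\delta n}.$$

**(A)** *$\|o\|_0\le\varepsilon m$.*

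**(B)** *Problem (1) has a local minimizer $\hat X$ with $\langle\hat X\hat X^\top,Q\rangle<\rho t$. In particular,*

$$\|\hat X\hat X^\top-M^*\|_F\ge(1-\rho)\|M^*\|_F .$$

**(C)** *Every continuous path from $\hat X$ to $\{X:\langle XX^\top,Q\rangle\ge\rho t\}$ contains a point where $f\ge f(\hat X)+c$.*

*If $\pi=\delta_0$, then $t\ge a/10$, and $m^{-1}\|w\|_1\le4t$ on the same event.*

We prove this in Appendix C. The theorem places no upper bound on $m$, so it applies when the RIP constant is arbitrarily small. It allows $k=n$ when $r=o(n)$. It also allows losses that become rougher with the dimension: for fixed $a,b,\theta$, the Lipschitz constant of $\ell$ may be $o(\min\{\sqrt m,\,n/\sqrt{kr}\})$.

The barrier in (C) does not shrink with $n$ or $m$, so $\hat X$ is not merely a degenerate stationary point. The adversary handles each measurement separately. For a homogeneous loss, rescaling shows that every nonzero $M^*$ can be attacked.

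## 4 Upper Bound When $\varepsilon<\varepsilon_*$

For $I\subseteq\{1,\dots,m\}$, let $S_I(u)=(m^{-1}\sum_{i\in I}u_i^2)^{1/2}$. Define

$$S(u)=\min_{|I|=\lceil m/2\rceil}S_I(u),\qquad L_\eta(u)=\frac1m\sum_{i=1}^m\sqrt{u_i^2+\eta^2S(u)^2}.\tag{4}$$

This is a smoothed $\ell_1$ loss whose bandwidth follows the current residuals. Coupling a loss to a scale estimate goes back to Huber (1981), and $S$ is the trimmed criterion of Rousseeuw (1984).

The noise left after discarding outliers is measured by

$$\sigma_\varepsilon(w)=\min_{|O|\le\varepsilon m}\frac1m\sum_{i\notin O}|w_i|.$$

**Theorem 4.1 (A benign loss up to the threshold).** *Let $0<\varepsilon<\varepsilon_*$, $\mu=\mu(\varepsilon)$ and $L=L_{\mu/20}$. There are absolute constants $c,C>0$ such that, if*

$$k\ge C\mu^{-4}r,\qquad m\ge C\mu^{-2}nk,$$

*then the following holds with probability at least $1-Ce^{-c\mu^2m}$. For all $M^*\succeq0$ of rank at most $r$ and all $w\in\mathbb R^m$, problem (1) has a minimizer, and every local minimizer $X$ satisfies*

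$$\|XX^\top-M^*\|_F\le\frac{1000\,\sigma_\varepsilon(w)}{\mu}.$$

*In particular, $XX^\top=M^*$ whenever $\|w\|_0\le\varepsilon m$.*

Appendix D gives the proof. No assumption is made on the distribution of $w$ or on the condition number of $M^*$. The proof shows that every point violating the bound has a descent direction of first or second order.

To combine the two theorems, say that a loss **tolerates** $\varepsilon$ if there is a constant $K$ with the following property. For all fixed $r$ and $k\ge Kr$, and any sequence $m=m(n)\ge Knk$, with probability tending to one as $n\to\infty$, every local minimizer satisfies $\|XX^\top-M^*\|_F\le K$. This must hold for all $M^*\succeq0$ of rank at most $r$ and all $w$ with $\|w\|_0\le\varepsilon m$. The definition asks only for bounded error.

**Corollary 4.2 (Exact threshold).** *If $\varepsilon<\varepsilon_*$, some regular loss tolerates $\varepsilon$. If $\varepsilon>\varepsilon_*$, none does.*

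*Proof.* The first claim follows from Theorem 4.1 and Lemma 2.2(C). For the second, given $K$, apply Theorem 3.1 with $\pi=\delta_0$, $\rho=1/2$, $a>20K$ and $m\ge\max\{K,C_0\theta^{-2}\}nk$. Regularity supplies a fixed admissible $\delta$. With probability tending to one, some local minimizer has error at least $t/2\ge a/20>K$. ∎

## 5 Lower Bound for $\|M-M^*\|_F$

Theorem 3.1 also limits the accuracy of every regular loss below the threshold.

**Corollary 5.1.** *Fix a regular loss, ranks $r\le k$ and $\varepsilon\in(0,\varepsilon_*)$. Let $m\ge Cnk$, where $C$ depends on the loss. Each statement below holds with probability tending to one as $n\to\infty$.*

**(A) Arbitrary noise.** *For some $M^*$ and $w$, a local minimizer $\hat X$ has nonzero error and*

$$\|\hat X\hat X^\top-M^*\|_F\ge\frac{\sigma_\varepsilon(w)}{104\,(\varepsilon_*-\varepsilon)}.$$

**(B) Independent noise.** *Let $W_i$ be i.i.d., independent of $\mathcal A$, with a symmetric density of total variation $V<\infty$. For some $M^*$, some $\sigma>0$ and some $w=\sigma W+o$ with $\|o\|_0\le\varepsilon m$, a local minimizer satisfies*

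$$\|\hat X\hat X^\top-M^*\|_F\ge\frac{\sigma\,\varepsilon\,\tau_\varepsilon}{V}.$$

*Proof.* (A) Apply Theorem 3.1 with $\pi=\delta_0$, $\rho=1/2$ and outlier fraction $\varepsilon'=2\varepsilon_*-\varepsilon$. Deleting the largest $\lfloor\varepsilon m\rfloor$ entries of $w$ leaves at most a fraction $1-\lfloor\varepsilon m\rfloor/(\varepsilon'm)$ of its $\ell_1$ norm. For large $m$, this fraction is at most $13(\varepsilon_*-\varepsilon)$. Hence $\sigma_\varepsilon(w)\le52(\varepsilon_*-\varepsilon)t$, while the error is at least $t/2$.

(B) Since $2\varphi(\tau_\varepsilon)>\varepsilon\tau_\varepsilon$, we can choose $\rho$ and $s$ with

$$\frac{V}{2\varphi(\tau_\varepsilon)}<s\le\frac{(1-\rho)V}{\varepsilon\tau_\varepsilon}.$$

Let $\pi$ be the law of $sW_1$. Translation by $x$ changes its density by at most $|x|V/s$ in $L^1$. The function $x\varphi\mathbf 1_{[-\tau,\tau]}$ has integral zero, so the left side of (3) is at most $(V/s)\int x^2\varphi=V/s$. Thus (3) holds for $\tau$ slightly above $\tau_\varepsilon$. Apply Theorem 3.1 and set $\sigma=st$. ∎

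Part (A) matches Theorem 4.1 up to an absolute constant.

In part (B), $\tau_\varepsilon\sim\sqrt{2\log(1/\varepsilon)}$ as $\varepsilon\to0$. For Gaussian noise and large $m$, regression depth attains error $O(\sigma\varepsilon)$ (Gao, 2020); that argument also covers adaptively placed outliers, which move the empirical depth by at most $\varepsilon$. When the noise level is unknown, no regular loss attains this rate at all its local minimizers.

## 6 The Kernel Loss and the Combined Loss

The two losses studied by Song and Ma do not reach the threshold.

**Proposition 6.1.** *For fixed $h>0$ and $\lambda\in[0,1]$, the loss $\lambda|u|_m^2+(1-\lambda)\hat g_h(u)$ tolerates no $\varepsilon>0$.*

The proof is in Appendix E. For the kernel loss, a small group of measurements that agree with a wrong matrix forms a cluster of residuals. When $\|M^*\|_F\gg h$, dispersing this cluster costs more than a short step toward $M^*$ gains. A small RIP constant alone therefore cannot bound the error of all local minimizers when the noise may depend on the measurements.

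| Loss | Outlier fractions tolerated | Source |
|---|---|---|
| MSE, kernel, combined | none | Proposition 6.1 |
| $\ell_p$, Huber, Cauchy, Welsch, trimmed squares, or any other regular loss | none above $\varepsilon_*$ | Corollary 4.2 |
| $L_\eta$ | all $\varepsilon\le\varepsilon_*-10\eta$ | Theorem 4.1 |

## 7 Conclusion

In Gaussian matrix sensing, a suitable loss keeps the landscape benign for every adversarial outlier fraction below $\varepsilon_*$, and no regular loss does so above it. Any further robustness that a non-convex loss gains at its global minimizer comes with inaccurate local minimizers.

The negative result concerns a fixed function of the residuals. It does not rule out special initializations, schedules of losses, or algorithms that use the sensing matrices in other ways. The positive result needs $k/r$ to be a large constant, and the exact threshold for $k=r$ remains open.

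# Appendix

## A Proof of Lemma 2.2

In each case we exhibit a gap between the ball $|u|_m\le a$ and the spread vectors, and a modulus of continuity independent of $m$. An affine normalization then gives Assumption 2.1.

**(A)** Jensen's inequality gives $L(u)\le\chi(|u|_m)$. On $(4a,\theta)$-spread vectors, $L\ge(1-\theta)\chi(2a)$, which exceeds $\chi(a)$ for small $\theta$.

Concavity makes $\sqrt{\chi(x)}/x$ nonincreasing, so $\sqrt\chi$ is subadditive. Minkowski's inequality then gives

$$\big|\sqrt{L(u)}-\sqrt{L(u')}\big|\le\sqrt{L(u-u')}\le\sqrt{\chi(|u-u'|_m)}.$$

We therefore use $\sqrt L$ as the transformed loss.

**(B)** Jensen's inequality gives $0\le\hat g_h(u)\le2|u|_m^2/h^2$. On $(b,\theta)$-spread vectors,

$$\hat g_h(u)\ge-\log\big(\theta+e^{-b^2/(4h^2)}\big),\qquad |u|_m^2\ge(1-\theta)b^2/4.$$

Both lower bounds can be made arbitrarily large, which gives the gap.

Next we show that, for an absolute constant $C$,

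$$|\hat g_h(u)-\hat g_h(u')|\le(C/h)\,|u-u'|_m.\tag{5}$$

Take $h=1$, and put $P_{ij}=e^{-(u_i-u_j)^2}/\sum_le^{-(u_i-u_l)^2}$. Then

$$D\hat g_1(u)[v]=\frac2m\sum_{i,j}P_{ij}(u_i-u_j)(v_i-v_j).$$

Partition the line into unit intervals $I$. If the interval containing $u_i$ holds $N$ entries, the denominator of $P_{ij}$ is at least $N/e$. Hence, for every $j$,

$$\sum_iP_{ij}\big(1+(u_i-u_j)^2\big)\le e\sum_I\sup_{x\in I}\big(1+(x-u_j)^2\big)e^{-(x-u_j)^2}\le C.$$

The rows of $P$ sum to one, so Cauchy–Schwarz gives $|D\hat g_1(u)[v]|\le C|v|_m$. This proves (5).

For $\lambda>0$, the combined loss is Lipschitz on each $|\cdot|_m$-ball. Its clipped version is constant outside one such ball, whose radius does not depend on $m$.

**(C)** Both losses vanish at zero and are $2$-Lipschitz in $|\cdot|_m$. Both are at least $b/4$ on $(b,1/4)$-spread vectors. Take $b>8a$. ∎

## B Proof of Lemma 2.4

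Constants in this section do not depend on $\alpha$.

### B.1 A Balance Equation

Fix $\tau$ as in (3). Choose an even $C^\infty$ function $g$ with $0\le g\le(1-\zeta)\varphi\mathbf 1_{[-\tau,\tau]}$ for some $\zeta>0$. Let $\pi_0$ be the restriction of $\pi$ to an interval $[-R_0,R_0]$, and let $\varpi$ be its mass. Set

$$\beta=\int_0^\infty(\varphi-\varpi g),\qquad m_1=\int_0^\infty z\,(\varphi-\varpi g)(z)\,dz,\qquad F=(xg)*\pi_0 .$$

Note that $m_1\ge\varphi(\tau)$. Take $g$ close to $\varphi\mathbf 1_{[-\tau,\tau]}$ in $L^1$ and $R_0$ large. Since $\tau>\tau_\varepsilon$ and (3) is strict, we obtain

$$2\beta<\varepsilon,\qquad\|F\|_{L^1}<2m_1 .$$

Choose $R_1\ge2$ so that $(-R_1,R_1)$ contains the supports of $F$ and $g*\pi_0$. If $\pi=\delta_0$, then $\tau<\sqrt{2\ln2}$ and we take $R_1=2$.

For small $\xi>0$, the continuous even function $(1+\xi)|F|/m_1+\xi\,g*\pi_0$ has integral less than $2$. It therefore lies below an even $C^\infty$ function $s$ supported in $[-R_1,R_1]$ with $\int s=2$. Define

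$$p=g*\pi_0+\beta s,\qquad d=(F+\kappa xp)/m_1 .$$

The function $p$ is an even probability density, and $d$ is odd. For sufficiently small $\kappa\in(0,1]$,

$$|d|\le\Big(\frac1{1+\xi}+\frac{\kappa R_1(\xi^{-1}+\beta)}{m_1}\Big)s\le s .$$

Consequently $\nu_\pm=(s\pm d)/2$ are smooth, compactly supported probability densities, and

$$F-m_1(\nu_+-\nu_-)=-\kappa xp.\tag{6}$$

### B.2 One Step

For any smooth compactly supported $H$ and $0<\sigma\le1/2$,

$$\int\big|H(x+\sigma z)-H(x)-\sigma zH'(x)\big|\,\varphi(z)\,dz\le C_H\,\sigma^2\varphi(x).\tag{7}$$

To see this, suppose $H$ is supported in $[-R,R]$. The Taylor remainder is at most $C\sigma^2z^2$, and it vanishes unless $|z|\ge2(|x|-R)$. The Gaussian tail bound gives (7).

For small $\alpha$, put $g_\alpha=g*\varphi_{\alpha/(1-\alpha)}$. This function is even and has the same integral as $g$. By (7), $|g_\alpha-g|\le C\alpha^2\varphi$, so $g_\alpha\le\varphi$.

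Given $(Z,W)$, generate $Y$ as follows.

- With probability $\mathbf 1\{|W|\le R_0\}\,g_\alpha(Z)/\varphi(Z)$, keep the clean value $Y=Z+W$.
- Otherwise, draw $Y$ from $\nu_+*\varphi_\alpha$ if $Z<0$, and from $\nu_-*\varphi_\alpha$ if $Z\ge0$.

Then $\mathbb P(Y\ne Z+W)\le2\beta$, and $Y$ has density

$$p^\alpha=g_\alpha*\pi_0+\beta\,s*\varphi_\alpha .$$

By (7), $|p^\alpha-p|\le C\alpha^2\varphi$. In particular, $p^\alpha\le C_1\varphi$ for a constant $C_1$. Also $\mathbb EY^2\le R_1^2+1$.

Since $D_{1-\alpha}g_\alpha=(D_{1-\alpha}g)*\varphi_\alpha$, the density of $Y-\alpha Z$ is exactly $q^\alpha*\varphi_\alpha$, where $q^\alpha$ is the probability density

$$\begin{aligned}q^\alpha(x)={}&\big((D_{1-\alpha}g)*\pi_0\big)(x)+\int_{-\infty}^0\nu_+(x+\alpha z)\,(\varphi-\varpi g_\alpha)(z)\,dz\\&+\int_0^\infty\nu_-(x+\alpha z)\,(\varphi-\varpi g_\alpha)(z)\,dz .\end{aligned}$$

The first term equals $g*\pi_0+\alpha F'+O(\alpha^2)$ and is supported in a fixed compact set. On each half-line, the weight $\varphi-\varpi g_\alpha$ has mass $\beta$ and absolute first moment $m_1+O(\alpha^2)$. Applying (7) and then (6) gives

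$$q^\alpha=p+\alpha\big(F-m_1(\nu_+-\nu_-)\big)'+O(\alpha^2\varphi)=p-\kappa\alpha\,(xp)'+O(\alpha^2\varphi).$$

Let $\Lambda=1+\kappa\alpha\le2$. Since $p$ is smooth and compactly supported, $D_\Lambda p=p-\kappa\alpha(xp)'+O(\alpha^2\varphi)$. Together with the bound on $p^\alpha-p$, this yields

$$|q^\alpha-D_\Lambda p^\alpha|\le C\alpha^2\varphi_2.\tag{8}$$

### B.3 Making the Steps Exact

We absorb the error in (8) into a small additional population of outliers. Set

$$t_0=\frac1{5R_1},\qquad\bar t=(C_1+1)B,\qquad T=4\bar t .$$

Choose $\eta_0>0$ with $2\beta+\eta_0<\varepsilon$ and $\eta_0T^2\le1/100$. Let $t_j=t_0\Lambda^j$, and let $J$ be the first index with $t_J\ge\bar t$. Then $2t_J\le T$ and $J\le C/\alpha$. Define

$$v_0=\eta_0\varphi_T,\qquad v_{j+1}=v_j+(1-\eta_0)\,D_{t_j}\big(q^\alpha-D_\Lambda p^\alpha\big).$$

Each increment has integral zero. By (8), it is bounded in absolute value by $C\alpha^2\varphi_{2t_j}\le C'\alpha^2\varphi_T$. The total change over $J$ steps is thus $O(\alpha)\varphi_T$. Fix $\alpha<\rho$ small enough that

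$$\tfrac12\eta_0\varphi_T\le v_j\le\tfrac32\eta_0\varphi_T\qquad(0\le j\le J).$$

With probability $1-\eta_0$, set $Y_j=t_jY$. Otherwise, draw $Y_j$ from the density $v_j/\eta_0$, independently of $(Z,W)$. Then

$$p_j=(1-\eta_0)D_{t_j}p^\alpha+v_j,$$

and (a) and (d) hold. The density of $Y_j-\alpha t_jZ$ is

$$\big((1-\eta_0)D_{t_j}q^\alpha+v_j\big)*\varphi_{\alpha t_j}=p_{j+1}*\varphi_{\alpha t_j},$$

which is (b). Finally, $\sup p_J\le(C_1+1)/\bar t=1/B$, and

$$\mathbb EY_j^2\le(R_1^2+1)t_j^2+0.015\le\tfrac74R_1^2t_j^2 .$$

This proves (c) and, with $R_1=2$, the last assertion. ∎

## C Proof of Theorem 3.1

Rescale so that $a=1$. Apply Lemma 2.4 with $B=2b/\theta$, and set

$$R=B+T,\qquad\mathcal M=\{M\succeq0:\operatorname{rank}M\le k,\ \|M\|_F\le R\}.$$

We compare minima at prescribed correlation with the signal, a viewpoint used for least squares by Gamarnik and Zadik (2017). Here the minima are never computed.

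### C.1 Spread Residuals

Suppose the pairs $(A_i,y_i)$ are i.i.d., and consider the events

$$\{x\le y_i-\langle A_i,XX^\top\rangle\le x+b\},\qquad (X,x)\in\mathbb R^{nk+1}.$$

Each is defined by two quadratic inequalities in $(X,x)$. The class therefore has VC dimension $O(nk)$ (Goldberg and Jerrum, 1995). The expected uniform deviation of frequencies from probabilities is $O(\sqrt{nk/m})$ (Vershynin, 2018, Theorem 8.3.23), which is at most $\theta/4$ when $C_0$ is large.

By the bounded differences inequality, the deviation is at most $\theta/2$ with probability at least $1-e^{-\theta^2m/8}>1/2$. On this event, simultaneously for all $M\in\mathcal M$,

$$y_1-\langle A_1,M\rangle\text{ has density at most }1/B\quad\Longrightarrow\quad\ell\big(y-\mathcal A(M)\big)=1.\tag{9}$$

Indeed, each interval of length $b$ has probability at most $\theta/2$, so the residual vector is $(b,\theta)$-spread.

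### C.2 Null Models and the Choice of Scale

In *null model $j$*, the entries of $y$ are i.i.d. with density $p_j$ and are independent of $\mathcal A$. Define

$$\Psi(y,\mathcal A)=\min_{M\in\mathcal M}\ell\big(y-\mathcal A(M)\big),$$

and let $\psi_j\in[0,1]$ be a median of $\Psi$ in null model $j$.

In model $0$, Markov's inequality gives $|y|_m\le1$ with probability at least $3/4$. Taking $M=0$ shows that $\psi_0=0$. In model $J$, every residual has density at most $\sup p_J\le1/B$, so (9) gives $\psi_J=1$.

We can therefore fix $j<J$ with

$$\psi_{j+1}-\psi_j\ge1/J.\tag{10}$$

Set $t=t_j$. Take $c\le1/(4J)$, so that $\omega:=\omega(\delta)\le1/(4J)$.

We next show that $\Psi$ concentrates. By Lemma 2.4(d), each null law is a product of Gaussian measures and bounded perturbations of Gaussian measures. The logarithmic Sobolev inequality is stable under bounded perturbations and products. It gives dimension-free concentration (Ledoux, 2001, Chapter 5): the Euclidean $D$-neighborhood of any set of probability at least $1/2$ has probability at least $1-2e^{-cD^2}$.

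Moving $(y,A_1,\dots,A_m)$ by Euclidean distance $D$ changes the residual of any $M\in\mathcal M$ by at most $(1+R)D/\sqrt m$ in $|\cdot|_m$. Take $D=\delta\sqrt m/(1+R)$, and apply concentration to the sets where $\Psi$ is at most, or at least, its median. In each null model $j'$ we obtain

$$\mathbb P\big(|\Psi-\psi_{j'}|>\omega\big)\le4e^{-c\delta^2m}.\tag{11}$$

### C.3 The Instance

Write $A_i=Z_iQ+A_i^\perp$, where $Z_i=\langle A_i,Q\rangle$ is independent of $A_i^\perp$. Independently for each $i$, draw $y_i$ from the conditional law of $Y_j$ given $(Z,W)=(Z_i,W_i)$. Set $o_i=y_i-t(Z_i+W_i)$.

From here on, $Z$ denotes the vector $(Z_i)$. The pair $(y,Z)$ is independent of $\mathcal A^\perp$.

Lemma 2.4(a) and Hoeffding's inequality give (A) with probability at least $1-e^{-cm}$. If $\pi=\delta_0$, the variables $|w_i|$ are i.i.d. and sub-Gaussian, with mean at most $(\sqrt7+1)t<4t$. This gives the stated bound on $\|w\|_1$ with probability at least $1-e^{-cm}$.

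Consider the compact set and its two walls

$$\Omega=\{M\in\mathcal M:\langle M,Q\rangle\le\alpha t\},$$

$$\Gamma_1=\{M\in\Omega:\langle M,Q\rangle=\alpha t\},\qquad\Gamma_2=\{M\in\Omega:\|M\|_F=R\}.$$

### C.4 The Loss Is High on the Walls

For $M\in\Gamma_1$, the residual is

$$(y-\alpha tZ)-\mathcal A^\perp(M).$$

By Lemma 2.4(b), the entries of $y-\alpha tZ$ are i.i.d. with density $p_{j+1}*\varphi_{\alpha t}$, independently of $\mathcal A^\perp$. The same is true in null model $j+1$. Hence the entire family of residuals indexed by $\Gamma_1$ has the same law in our instance as in that null model.

In the null model, the minimum over $\Gamma_1$ is at least $\Psi$. By (11), with probability at least $1-4e^{-c\delta^2m}$,

$$\min_{M\in\Gamma_1}\ell\big(y-\mathcal A(M)\big)\ge\psi_{j+1}-\omega.\tag{12}$$

For $M\in\Gamma_2$, we have $0\le\langle M,Q\rangle\le T$. The component of $M$ orthogonal to $Q$ therefore has norm at least $R-T=B$. Each residual contains an independent Gaussian summand of standard deviation at least $B$, so its density is at most $1/B$. By (9), $\ell=1$ on $\Gamma_2$.

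Thus (12) extends to $\Gamma_1\cup\Gamma_2$.

### C.5 The Loss Is Lower Inside

Let $Z'$ be a fresh standard Gaussian vector, and put $A_i^0=Z_i'Q+A_i^\perp$. Then $(y,\mathcal A^0)$ follows null model $j$. Among the matrices attaining $\Psi(y,\mathcal A^0)$, let $M_0$ have the smallest value of $\langle M_0,Q\rangle$.

The null law is invariant under $A_i^0\mapsto UA_i^0U^\top$ for orthogonal $U$. This map sends each minimizer $M$ to the minimizer $UMU^\top$. For Haar-distributed $U$ and any $M\in\mathcal M$,

$$\mathbb E_U\langle UMU^\top,Q\rangle=\frac{\operatorname{tr}M\,\operatorname{tr}Q}{n}\le\frac{R\sqrt{kr}}n .$$

Therefore $\mathbb E\langle M_0,Q\rangle\le R\sqrt{kr}/n$. This inner product is nonnegative, so Markov's inequality gives

$$\langle M_0,Q\rangle\le\delta\alpha t_0$$

with probability at least $1-C\sqrt{kr}/(\delta n)$. In particular, $M_0\in\Omega$.

With probability at least $1-e^{-cm}$, we also have $|Z-Z'|_m\le2$. Then

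$$|\mathcal A(M_0)-\mathcal A^0(M_0)|_m=\langle M_0,Q\rangle\,|Z-Z'|_m\le\delta .$$

Combining this with (11) gives

$$\ell\big(y-\mathcal A(M_0)\big)\le\Psi(y,\mathcal A^0)+\omega\le\psi_j+2\omega.\tag{13}$$

### C.6 Conclusion of the Proof

Intersect the events above. By (10), (12) and (13), the clipped loss on $\Gamma_1\cup\Gamma_2$ exceeds its value at $M_0$ by at least

$$1/J-3\omega\ge1/(4J).$$

Clipping is nondecreasing and $1$-Lipschitz, so the same gap holds for $L$.

Let $\hat M=\hat X\hat X^\top$ minimize $L(y-\mathcal A(M))$ over $\Omega$. It lies on neither wall. Hence $\hat X$ minimizes $f$ on the open set

$$\{X:\langle XX^\top,Q\rangle<\alpha t,\ \|XX^\top\|_F<R\},$$

and is a local minimizer of the unconstrained problem (1). Since $\alpha<\rho$,

$$\|\hat M-M^*\|_F\ge\langle M^*-\hat M,Q\rangle\ge(1-\rho)t,$$

which proves (B). Any path leaving this open set meets one of the walls, which proves (C). ∎

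## D Proof of Theorem 4.1

### D.1 Uniform Properties of the Measurements

With the stated probability, every symmetric $V$ of rank at most $2k$ with $\|V\|_F=1$ satisfies the following, where $v=\mathcal A(V)$.

- **(U1)** $|v|_m\le2$.
- **(U2)** $m^{-1}\big(\sum_{i\notin O}|v_i|-\sum_{i\in O}|v_i|\big)\ge\mu/2$ whenever $|O|\le\varepsilon m$.
- **(U3)** At most $m/8$ indices have $|v_i|\le1/20$.

Property (U1) is the upper RIP bound (Candès and Plan, 2011). Property (U2) is the low-rank form of the inequality of Dwork et al. (2007).

To verify (U2) and (U3), let $H$ be $1$-Lipschitz. Symmetrization and contraction give

$$\mathbb E\sup_V\Big|\frac1m\sum_iH(v_i)-\mathbb EH(Z)\Big|\le4\sqrt{\frac{2k}m}\,\mathbb E\|A_1\|_{\rm op}\le C\sqrt{\frac{nk}m}.$$

The supremum is an $m^{-1/2}$-Lipschitz function of $(A_i)$. It exceeds its mean by $x$ with probability at most $e^{-mx^2/2}$.

For (U2), use $H(z)=|z|-2(|z|-\tau_\varepsilon)_+$. The left side of (U2) is at least $m^{-1}\sum_iH(v_i)-2\varepsilon\tau_\varepsilon$, whose expectation is $\mu$.

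For (U3), use the $20$-Lipschitz ramp equal to one on $|z|\le1/20$ and zero on $|z|\ge1/10$. Its mean is below $0.08$.

Since $L_\eta(u)\ge m^{-1}\|u\|_1$, property (U2) with $O=\emptyset$ makes $f$ coercive. A minimizer therefore exists.

### D.2 The Bandwidth Is Comparable to the Error

Let $X$ be a local minimizer. Set $\eta=\mu/20$ and

$$\Delta=M^*-XX^\top,\quad t=\|\Delta\|_F,\quad v=\mathcal A(\Delta),\quad u=v+w,\quad\sigma=\sigma_\varepsilon(w).$$

Let $O$ attain the minimum defining $\sigma$, so that $|O|<m/4$. Suppose for a contradiction that $t>1000\sigma/\mu$.

More than $m/2$ indices outside $O$ have $|w_i|\le4\sigma$. By (U1), $S(u)\le2t+4\sigma\le3t$.

For a lower bound, take any set of at least $m/2$ indices. Remove those in $O$, those with $|v_i|\le t/20$, and those outside $O$ with $|w_i|>16\sigma$. At least

$$m\Big(\frac12-\frac14-\frac18-\frac1{16}\Big)=\frac m{16}$$

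indices remain, and each has $|u_i|\ge t/20-16\sigma\ge t/40$. Thus the bandwidth $h=\eta S(u)$ satisfies

$$\eta t/160\le h\le3\eta t.\tag{14}$$

### D.3 Gradient and Curvature

Choose $I$ with $S_I(u)=S(u)$, and define

$$N_i(z)=\sqrt{z_i^2+\eta^2S_I(z)^2},\qquad L_I(z)=\frac1m\sum_iN_i(z).$$

The function $L_I$ majorizes $L_\eta$, agrees with it at $u$, and is smooth near $u$. Hence $X$ is also a local minimizer of $f_I(X)=L_I(y-\mathcal A(XX^\top))$.

Each $N_i$ is the Euclidean norm of a linear map, and $N_i(u)\ge h$. Therefore

$$D^2L_I(u)[z,z]\le\frac1m\sum_i\frac{N_i(z)^2}{N_i(u)}\le\frac{2|z|_m^2}h.\tag{15}$$

Define the symmetric matrix $G$ by $\langle G,V\rangle=DL_I(u)[\mathcal A(V)]$. Differentiating, and applying Cauchy–Schwarz to the term that comes from $S_I$, gives

$$\langle G,\Delta\rangle\ge\frac1m\sum_i\frac{u_iv_i}{\sqrt{u_i^2+h^2}}-\eta|v|_m .$$

For $i\in O$, the summand is at least $-|v_i|$. For $i\notin O$, substitute $v_i=u_i-w_i$. The summand is then at least $|u_i|-h-|w_i|\ge|v_i|-h-2|w_i|$. By (U1), (U2) and (14),

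$$\langle G,\Delta\rangle\ge\frac{\mu t}2-5\eta t-2\sigma\ge\frac{\mu t}5.\tag{16}$$

### D.4 The Second-Order Condition

Following the usual argument for overparameterized factorizations (see Zhang, 2021), we test the Hessian along the smallest singular direction of $X$.

The first-order condition for $f_I$ is $GX=0$. The second-order condition and (15) give, for every $U\in\mathbb R^{n\times k}$,

$$\langle G,UU^\top\rangle\le\frac1h\big|\mathcal A(XU^\top+UX^\top)\big|_m^2 .$$

Let $\lambda_{\min}$ be the smallest eigenvalue of $X^\top X$, with unit eigenvector $q$. Take $U=eq^\top$ for an arbitrary unit vector $e$. Then $\|XU^\top+UX^\top\|_F\le2\sqrt{\lambda_{\min}}$, and (U1) yields

$$G\preceq\frac{16\lambda_{\min}}h\,I_n .$$

Since $M^*$ has rank at most $r$, the Eckart–Young theorem gives $t^2\ge(k-r)\lambda_{\min}^2$.

Let $P$ be the orthogonal projector onto $\operatorname{range}(X)^\perp$. Then $G=PGP$. The matrix $P\Delta P=PM^*P$ is positive semidefinite of rank at most $r$, so its trace is at most $\sqrt r\,t$. Using (14),

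$$\langle G,\Delta\rangle\le\frac{16\lambda_{\min}}h\sqrt r\,t\le\frac{2560}\eta\sqrt{\frac r{k-r}}\;t .$$

As $\eta=\mu/20$, this contradicts (16) when $k\ge C\mu^{-4}r$ and $C$ is large. ∎

## E Proof of Proposition 6.1

### E.1 The Case $\lambda>0$

Take $M^*=0$, and choose $x$ with $\langle A_1,xx^\top\rangle\ne0$. Let the only nonzero entry of $w$ be $w_1=s\langle A_1,xx^\top\rangle$, and send $s\to\infty$.

Relative to $M=0$, a suitable positive multiple of $s\,xx^\top$ lowers the MSE by an amount of order $s^2$. Matrices in a fixed bounded set lower it by only $O(s)$. The kernel term always lies in $[0,\log m]$. Hence the global minimizers, which exist by the RIP, leave every bounded set.

### E.2 The Case $\lambda=0$

Take $h=1$ and $\varepsilon<1$. For a law $\nu$, define

$$q_\nu(x)=\int e^{-(x-x')^2}d\nu(x'),\qquad\mathcal G(\nu)=-\int\log q_\nu\,d\nu .$$

For $\nu=N(0,s^2)$, write these as $q_s$ and $\mathcal G_s$. Direct computation gives

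$$q_s(x)=\frac{e^{-x^2/(1+2s^2)}}{\sqrt{1+2s^2}},\qquad\mathcal G_s=\tfrac12\log(1+2s^2)+\frac{s^2}{1+2s^2}.$$

Let $\nu_{\tau,s}=\varepsilon N(0,\tau^2)+(1-\varepsilon)N(0,s^2)$. For $\tau\in\{0,1\}$ and $s\to\infty$, we claim that

$$\mathcal G(\nu_{\tau,s})=\varepsilon(\mathcal G_\tau-\log\varepsilon)+(1-\varepsilon)\big(\mathcal G_s-\log(1-\varepsilon)\big)+o(1).\tag{17}$$

On the first mixture component, this follows by dominated convergence, because $q_s\to0$. On the second, $q_\tau/q_s\le Cs\,e^{-cx^2}$ for large $s$. The error is therefore at most

$$\mathbb E\log\big(1+Cs\,e^{-cs^2Z^2}\big)=O\big(s^{-1}\log^{3/2}s\big).$$

This proves (17). Since $\mathcal G_1>0.88$ and $\mathcal G_0=0$, it follows that for every sufficiently large $t$,

$$\inf_{|s-t|\le1}\mathcal G(\nu_{1,s})-\mathcal G(\nu_{0,t})\ge0.8\,\varepsilon.\tag{18}$$

Fix such a $t$, and take $\|M^*\|_F=t$. Replace the first $\lfloor\varepsilon m\rfloor$ measurements by zero. For fixed $M$, the residuals are independent centered Gaussians. Their standard deviation is $\tau=\|M\|_F$ on the corrupted indices and $s=\|M^*-M\|_F$ elsewhere.

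As $m\to\infty$, the loss converges in probability to $\mathcal G(\nu_{\tau,s})$. Indeed, the empirical kernel average converges locally uniformly, and by Jensen's inequality its negative logarithm at $u_i$ lies between $0$ and $2u_i^2+2|u|_m^2$.

By (5), the mean of the loss is Lipschitz in $(\tau,s)$. For $\|M\|_F\le1$, (5) and Gaussian concentration show that the loss deviates from its mean by more than $\varepsilon/10$ with probability at most $2e^{-c\varepsilon^2m/t^2}$. The means therefore also converge, uniformly over $\tau\in\{0,1\}$ and $|s-t|\le1$.

The positive semidefinite matrices of rank at most $k$ and norm one have a $c\varepsilon$-net of size $(C/\varepsilon)^{Cnk}$ (Candès and Plan, 2011). Take a union bound over this net and $M=0$, and extend off the net using (5) and (U1). For $m\ge C(\varepsilon,t)\,nk$, inequality (18) then gives

$$\min_{\|XX^\top\|_F=1}f(X)>f(0)$$

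with probability tending to one.

Thus $f$ has a local minimizer with $\|\hat X\hat X^\top\|_F<1$, whose error is at least $t-1$. Since $t$ can be arbitrarily large, the loss does not tolerate $\varepsilon$. ∎
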